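# The trade-off between posterior draws and likelihood evaluations for well-conditioned log-concave posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume-corrected Laplace–Metropolis method estimates a marginal likelihood from many posterior draws and few likelihood evaluations. We determine how far draws can replace evaluations for strongly log-concave posteriors on $\mathbb R^d$ with bounded condition number. Suppose that $m$ independent draws are available, where $(d/\varepsilon)^3\lesssim m\le e^{cd}$, and that computation is unrestricted. Up to powers of $\log(d/\varepsilon)$, the number of adaptive evaluations of the log-density and its gradient needed for relative error $\varepsilon$ is $1+d/(\varepsilon^2\log^2m)$. A volume correction located near random draws attains this rate. With function values alone there is a discontinuous transition. For fixed $\varepsilon$ and $\log m=d^a$, the number of values needed is $d^{1-2a+o(1)}$ if $1/3<a<1/2$, but at least $d^{3/2-3a-o(1)}$ if $0<a<1/3$. One value suffices if $a>1/2$, whereas evaluation at the mode alone requires $(cd/\varepsilon)^{d/2}$ draws.

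**Key words and phrases:** Laplace–Metropolis method, marginal likelihood, multilevel Monte Carlo, query complexity, volume correction.

## 1. Introduction

Let $q(\theta)=e^{-V(\theta)}$, $\theta\in\mathbb R^d$, be the product of a likelihood and a prior. Bayesian model comparison requires the marginal likelihood $C=\int q(\theta)\,d\theta$. An estimator of $C$ has two sources of information: draws from the posterior $q/C$, and evaluations of $q$. Their costs can differ greatly. In a hierarchical model, for example, draws may come from a Gibbs sampler, while each evaluation requires an integration over latent variables.

The volume-corrected Laplace–Metropolis method of DiCiccio *et al.* (1997) relies almost entirely on draws, since it evaluates $q$ only at the mode. Huang, Hsiao and Chang (2003) optimized its correction volume. They also argued that dimension should not be a serious obstacle, because draws are cheap and are densest at the mode. Their argument raises a question about all estimators. *If $m$ posterior draws are free, how many evaluations are still needed, and where should they be made?*

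We study this question for posteriors with bounded condition number, independent draws, and $(d/\varepsilon)^3\lesssim m\le e^{cd}$. When an evaluation returns $V$ and $\nabla V$, the answer is
$$
1+\frac{d}{\varepsilon^2\log^2m} \tag{1.1}
$$
up to powers of $\log(d/\varepsilon)$. The lower bound allows arbitrary adaptive evaluations, including evaluations at the draws. The upper bound comes from a volume correction whose window has variance about $1/\log m$ in standardized coordinates.

When an evaluation returns only $V$, the rate (1.1) remains valid for $\log m$ above roughly $(d/\varepsilon)^{1/3}$. For fixed $\varepsilon$ it fails abruptly below that point: the number of evaluations jumps from about $d^{1/3}$ to at least about $d^{1/2}$. We also show that, for fixed $\varepsilon$, a single evaluation requires $\exp(d^{1/2+o(1)})$ draws if it is well placed, and $\exp\{\Omega(d\log d)\}$ draws if it is made at the mode.

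Section 2 reviews earlier work. Section 3 states the results and describes the estimators. Examples and remarks follow in Sections 4 and 5, and the Appendix contains the proofs.

## 2. Literature review

### 2.1 Volume correction

Lewis and Raftery (1997) used a posterior sample to fit the normal density $\phi(\cdot;\theta^*,\Sigma^*)$ of Laplace's method. DiCiccio *et al.* (1997) corrected the resulting estimate to
$$
\hat C_{vc}=\frac{q(\theta^*)}{\phi(\theta^*;\theta^*,\Sigma^*)}\times\frac{\alpha}{\hat P}. \tag{2.1}
$$
Here $\alpha$ and $\hat P$ are the normal and empirical probabilities of an ellipsoid of radius $\delta$ about the mode $\theta^*$. Huang *et al.* (2003) balanced a squared bias of order $\delta^4$ against a variance of order $(m\delta^d)^{-1}$, and showed that their choice of $\delta$ is linearly invariant. Their expansion holds $d$ fixed.

Later work includes the truncated harmonic mean estimator of Metodiev *et al.* (2023) and the finite-sample analyses of Block and Shetty (2026) and Micaletto (2026). These concern estimators that compare the target with a reference distribution at sampled points. They do not optimize over separate budgets for draws and adaptive evaluations.

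### 2.2 Bounds for a single resource

Without draws, and for bounded condition number, Ge, Lee and Lu (2020) showed that $\tilde O(d^{4/3}/\varepsilon^2)$ first-order evaluations suffice and that $d^{1-o(1)}/\varepsilon^{2-o(1)}$ are necessary. Their hard instances are products of low-dimensional factors, which can be learned from draws. Their lower bound therefore does not address our question. The subpolynomial sampler of OpenAI (2026) concerns the cost of producing a draw and is not used here.

In the other direction, Eldan (2011) proved that $\exp(d^c)$ uniform random points do not determine the volume of a convex body. His model has no adaptive evaluations.

### 2.3 Sources of the techniques

Eldan (2011) hid a normalizing constant by means of a weakly correlated random perturbation. We combine this idea with a change to a planted model, as in Achlioptas and Coja-Oghlan (2008). Our interpolation step is a version, with gradients, of Vybíral's (2020) inequality for squared kernels.

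The upper bounds use multilevel Monte Carlo (Giles (2008)), which Ge *et al.* (2020) applied to this problem with kinetic Langevin dynamics. The contracting coordinates for these dynamics are those of Cheng *et al.* (2018). Our estimator based on values alone is a local trapezoid rule for path sampling (Gelman and Meng (1998)). For related uses of polynomial approximation and metric entropy under log-concave measures, see Bizeul and Klartag (2025).

## 3. Volume correction in high dimension

Fix $\kappa>1$. The letters $c$ and $K$ denote positive constants depending only on $\kappa$, and $a\lesssim b$ means $a\le Kb$. Let $0<\varepsilon\le1/2$ and $\Lambda=\log(d/\varepsilon)$.

**ASSUMPTIONS.**

(i) $V$ has continuous second derivatives, and $H\preceq\nabla^2V\preceq\kappa H$ everywhere for some unknown positive definite matrix $H$.

(ii) The estimator receives $m$ independent draws from $q/C$, without their density values.

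(iii) $K_0(d/\varepsilon)^3\le m\le e^{c_0d}$, where $K_0$ is sufficiently large and $c_0$ is sufficiently small in terms of $\kappa$. In particular, $d$ is large.

An estimator may be randomized and may choose each evaluation point using everything seen so far. We call it *accurate* if
$$
\Pr\{|\log(\hat C/C)|\le\varepsilon\}\ge2/3
$$
for every $V$ satisfying (i). Let $T_1(m,\varepsilon)$ be the least evaluation budget of an accurate estimator when an evaluation returns $(V(\theta),\nabla V(\theta))$. Define $T_0(m,\varepsilon)$ likewise when an evaluation returns only $V(\theta)$. Multiplying $q$ by a constant does not affect the draws, so $1\le T_1\le T_0$.

### 3.1 The case of values and gradients

**THEOREM 3.1.** *Under (i)–(iii),*
$$
\frac{c}{\log d}\cdot\frac{d}{\varepsilon^2\log^2m}\ \le\ T_1(m,\varepsilon)\ \le\ K\Lambda^9\Big(1+\frac{d}{\varepsilon^2\log^2m}\Big).
$$

Thus a posterior sample of polynomial size leaves the cost at $d/\varepsilon^2$, apart from logarithms. The theorem also gives the saving from every larger sample in the range (iii).

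To describe the estimator, we first standardize, as Huang *et al.* do. Put $\beta=4\kappa^2$. Let $\mathcal S$ be the class of densities $e^{-U}$ with $I\preceq\nabla^2U\preceq\beta I$ whose mean has norm at most one.

**PROPOSITION 3.1.** *Assume (i)–(iii). Let $\bar\theta$ and $\hat\Sigma$ be the mean and covariance of a third of the draws. With probability at least $0.99$, the posterior density of $x=(2\kappa\hat\Sigma)^{-1/2}(\theta-\bar\theta)$ belongs to $\mathcal S$.*

In the remaining propositions the posterior density $p$ belongs to $\mathcal S$. Write the unnormalized density, including the Jacobian, as $e^{-R}\phi$, where $\phi$ is the standard normal density. Then $C=\int e^{-R}\phi$, and evaluating $V$ amounts to evaluating $R$.

Take independent $X\sim p$ and $Z\sim\phi$. For $0\le t\le\pi/2$ put
$$
Y_t=X\cos t-Z\sin t,\qquad W_t=X\sin t+Z\cos t,
$$
so that $X=Y_t\cos t+W_t\sin t$. Let $p_t$ be the density of $Y_t$, and define
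$$
L_t=\log(\phi/p_t),\qquad a_t(y)=E[\nabla R(X)\mid Y_t=y],\qquad J(t)=E|a_t(Y_t)|^2 .
$$
Fix a window size $\delta\in(0,\pi/2]$. Write $s=\sin\delta$, and omit the subscript when $t=\delta$.

The function $e^{L(y)}$ is a volume correction: it is the normal mass of the window $x\mapsto\exp\{-|y-x\cos\delta|^2/(2s^2)\}$ divided by its posterior mass. Our basic statistic is
$$
A(y,w)=L(y)-R(y\cos\delta+sw)+s\,a(y)\cdot w+\tfrac12s^2|a(y)|^2. \tag{3.1}
$$
Hence $e^{A(Y,W)}$ has the form (2.1), with the mode replaced by the draw $X$ and with an extra factor for the local slope.

**PROPOSITION 3.2.** *Let $\bar A=A(Y,W)+s^2|a(Y)|^2/2$. Then $\operatorname{Var}\bar A\lesssim ds^4$, and*
$$
E\bar A=E[L(Y)-R(X)]=\log C+I_\delta,\qquad I_\delta=\int_0^\delta J(t)\sin t\cos t\,dt. \tag{3.2}
$$

For $\delta\le\pi/4$ the window has normal mass at most $2^{-d/2}$, which is far below $1/m$. Nevertheless the correction can be learned from the draws.

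**PROPOSITION 3.3.** *There is a constant $K_1$ with the following property. Assume (iii) and $K_1\Lambda^3/\log m\le s^2\le1/2$. From a third of the draws, without evaluations, one can construct functions $\hat L,\hat a$ which, with probability at least $0.99$, satisfy*
$$
\Pr_{Y\sim p_\delta}\big\{|\hat L(Y)-L(Y)|+|\hat a(Y)-a(Y)|>(\varepsilon/d)^2\big\}\le(\varepsilon/d)^4 .
$$

**PROPOSITION 3.4.** *For each integer $N\ge2$ there is an estimator $\hat I$ of $I_\delta$, using $O(N)$ draws and $O(N\log^2N)$ gradient evaluations, such that*
$$
\operatorname{Var}\hat I\lesssim d\delta^4/N,\qquad |E\hat I-I_\delta|\lesssim d\delta^4(\log N)/N .
$$

*Implementation.* After standardizing, choose the window by
$$
\sin^2\delta=K_1\Lambda^3/\log m, \tag{3.3}
$$
provided that the right side is at most $1/2$. Construct $\hat L$ and $\hat a$. Using fresh draws, average $N=2+\lceil K\Lambda d\delta^4/\varepsilon^2\rceil$ copies of $\bar A$ with $\hat L,\hat a$ substituted for $L,a$. Subtract $\hat I$ to obtain $\log\hat C$.

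If the right side of (3.3) exceeds $1/2$, take $\delta=\pi/2$. Then $L=0$, and we average $-R(X)$ in place of $\bar A$.

### 3.2 The case of values alone

**THEOREM 3.2.** *Assume (i)–(iii).*

*(a) If $\log m\ge K\Lambda^3(d/\varepsilon)^{1/3}$, then*
$$
T_0(m,\varepsilon)\lesssim1+\frac{\Lambda^6d}{\varepsilon^2\log^2m}.
$$

*(b) If $\log m\le c\{d/(\varepsilon\log^2d)\}^{1/3}$, then*
$$
T_0(m,\varepsilon)\ge\frac c\varepsilon\Big(\frac{d}{\log^2m\,\log d}\Big)^{3/2}.
$$

Together with Theorem 3.1, part (a) shows that gradients save at most logarithmic factors above the threshold. For fixed $\varepsilon$, part (b) shows that they save a power of $d$ below it.

**THEOREM 3.3.** *(a) Under (i)–(iii), $T_0(m,\varepsilon)=1$ if $\log m\ge K\Lambda^3\sqrt d/\varepsilon$. Conversely, $T_1(m,\varepsilon)>1$ if $\log m\le c\sqrt{d/\log d}\,/\varepsilon$.*

*(b) Assume only (i), (ii) and $m\ge1$. Suppose that an accurate estimator sees, besides the draws, only the mode and the germ of $V$ at the mode. Then $m\ge(cd/\varepsilon)^{d/2}$.*

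Part (b) applies to (2.1) with any data-driven correction volume. The upper bounds in these two theorems rest on the next result.

**PROPOSITION 3.5.** *Let $Z'\sim\phi$ be independent of $(X,Z)$. Put $A^+=A(Y,W)$ and $A^-=A(Y,Z'-sa(Y))$. Uniformly in $Y$,*
$$
\operatorname{Var}(A^\pm\mid Y)\lesssim ds^4,\qquad |E[A^+\mid Y]-\log C|\lesssim ds^4,
$$
$$
\big|E[\tfrac12(A^++A^-)\mid Y]-\log C\big|\lesssim ds^6 .
$$

*Implementation.* Choose $\delta$ by (3.3) and substitute $\hat L,\hat a$ as before. For Theorem 3.2(a), average $\lceil Kds^4/\varepsilon^2\rceil$ copies of $(A^++A^-)/2$, at a cost of two values each. For Theorem 3.3(a), report one copy of $A^+$.

## 4. Examples

*Example 4.1.* Fix $\kappa$ and $\varepsilon$, and let $d\to\infty$. Table 1 gives the consequences of the three theorems.

Table 1. Numbers of evaluations. Factors $d^{o(1)}$ are omitted in the first three rows.

| Number of draws | Values and gradients | Values alone |
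|---|---|---|
| $m=d^b$, $b>3$ | $d$ | at least $d^{3/2}$ |
| $\log m=d^a$, $0<a<1/3$ | $d^{1-2a}$ | at least $d^{3/2-3a}$ |
| $\log m=d^a$, $1/3<a\le1/2$ | $d^{1-2a}$ | $d^{1-2a}$ |
| $\log m=d^a$, $1/2<a<1$ | $1$ | $1$ |

*Example 4.2.* Consider logistic regression with a design matrix $D$ of full column rank and prior $N(0,g(D^tD)^{-1})$. Assumption (i) holds with $H=D^tD/g$ and $\kappa=1+g/4$. For fixed $g$, the upper bounds are therefore uniform over designs and responses. The lower bounds concern the whole class (i), and we do not claim them for this model.

## 5. Concluding remarks

With its window suitably sized and placed, volume correction attains the best trade-off between draws and first-order evaluations, up to logarithms, under (i)–(iii). The intuition that favours the mode does not survive in high dimension. The mode has the highest density, but its neighbourhood has too little probability for the draws to relate it to the rest of the posterior.

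Our results count draws and evaluations, not arithmetic. The search in Proposition 3.3 is not computationally practical. We have not optimized the logarithms or the dependence on $\kappa$, and we do not treat dependent draws. The exact exponent of $T_0$ below the transition remains open.

## Appendix: Theoretical details

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the root mean square. A density $\pi=e^{-U}$ with $\nabla^2U\succeq\lambda I$ satisfies the Poincaré and logarithmic Sobolev inequalities
$$
\operatorname{Var}_\pi f\le\lambda^{-1}E_\pi|\nabla f|^2,\qquad \mathrm{KL}(\nu\|\pi)\le(2\lambda)^{-1}E_\nu|\nabla\log(\nu/\pi)|^2 .
$$
See Bakry *et al.* (2014) for these facts and for de Bruijn's identity.

### A.1 Upper bounds

PROOF FOR PROPOSITION 3.1. The Cramér–Rao and Poincaré inequalities give $(\kappa H)^{-1}\preceq\Sigma\preceq H^{-1}$ for the posterior covariance $\Sigma$. After whitening by $\Sigma$, the centred coordinates have bounded fourth moments. Hence the sample mean and covariance have mean squared errors $O(d/m)$ and $O(d^2/m)$.

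With probability $0.99$, therefore, $\hat\Sigma/2\preceq\Sigma\preceq2\hat\Sigma$ and $|\Sigma^{-1/2}(\bar\theta-E\theta)|\le1$. It follows that $(2\kappa\hat\Sigma)^{-1}\preceq\nabla^2V\preceq2\kappa\hat\Sigma^{-1}$, and that the standardized mean has norm at most one. $\square$

We record some consequences of $p\in\mathcal S$. We have $0\preceq\nabla^2R\preceq(\beta-1)I$ and $E\nabla R(X)=-EX$. Therefore
$$
\|X\|_2+\|\nabla R(X)\|_2+|\nabla R(0)|\lesssim\sqrt d. \tag{A.1}
$$
Given $Y_t=y$, the vector $W_t$ has density $\pi_{t,y}\propto e^{-f}$, where
$$
f(w)=\tfrac12|w|^2+R(y\cos t+w\sin t),\qquad I\preceq\nabla^2f\preceq\{1+(\beta-1)\sin^2t\}I. \tag{A.2}
$$
Differentiation under the integral, integration by parts and the Poincaré inequality give
$$
\nabla_yE[F(X)\mid y]=\cos t\,\{E[\nabla F(X)\mid y]-\operatorname{Cov}(F(X),\nabla R(X)\mid y)\}, \tag{A.3}
$$
$$
\nabla L_t=a_t\cos t,\qquad E[W_t\mid y]=-a_t(y)\sin t,\qquad \operatorname{Cov}(\nabla R(X)\mid y)\preceq\beta^2\sin^2t\,I. \tag{A.4}
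$$
Thus $a_t$ is $O(1)$-Lipschitz and $\nabla^2L_t\preceq(\beta-1)I$. Prékopa's theorem shows that $L_t$ is convex. Consequently $p_t\in\mathcal S$.

PROOF FOR PROPOSITION 3.5. Let $\pi=\pi_{\delta,y}$, and let $\nu$ be the density of $N(-sa(y),I)$. These densities have the same mean. Substitution in (3.1) gives
$$
A(y,w)=\log C+\log\{\pi(w)/\nu(w)\}.
$$
The gradient in $w$ is $s\{a(y)-\nabla R(y\cos\delta+sw)\}$. Its norm is at most $\beta s^2E_\pi|w-W|$, so its mean square is $O(ds^4)$ under both $\pi$ and $\nu$. The Poincaré inequality gives the variance bounds. The logarithmic Sobolev inequality gives
$$
0\le E[A^+\mid y]-\log C=\mathrm{KL}(\pi\|\nu)\lesssim ds^4 .
$$
Since $E[A^-\mid y]-\log C=-\mathrm{KL}(\nu\|\pi)$, it remains to compare the two divergences.

Caffarelli's theorem states that the Brenier map from $e^{-f_0}$ to $e^{-f_1}$ is $\sqrt{b_0/b_1}$-Lipschitz if $\nabla^2f_0\preceq b_0I$ and $\nabla^2f_1\succeq b_1I$ (Caffarelli (2000); Chewi and Pooladian (2023)). Apply it to the map $\mathcal T$ from $\nu$ to $\pi$ and to its inverse. Almost everywhere, the eigenvalues $\tau_i$ of $\nabla\mathcal T$ lie in $[(1+\beta s^2)^{-1/2},1]$. A change of variables and an integration by parts give
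$$
\mathrm{KL}(\pi\|\nu)=E_\nu\Big[\tfrac12|\mathcal Tw-w|^2+\sum_i(\tau_i-1-\log\tau_i)\Big],
$$
$$
\mathrm{KL}(\nu\|\pi)=E_\nu\Big[f(w)-f(\mathcal Tw)-\nabla f(\mathcal Tw)\cdot(w-\mathcal Tw)+\sum_i(\tau_i^{-1}-1+\log\tau_i)\Big].
$$
By (A.2), the terms outside the sums differ in expectation by at most $\beta s^2\,\mathrm{KL}(\pi\|\nu)\lesssim ds^6$. The sums differ by $O(ds^6)$, because $\tau-\tau^{-1}-2\log\tau=O(|\log\tau|^3)$. $\square$

PROOF FOR PROPOSITION 3.2. The first equality in (3.2) follows from $E[W\mid Y]=-sa(Y)$. The densities $p_t$ follow the Ornstein–Uhlenbeck flow at time $-\log\cos t$. De Bruijn's identity and (A.4) therefore give
$$
\frac d{dt}EL_t(Y_t)=-\frac d{dt}\mathrm{KL}(p_t\|\phi)=\tan t\;E|\nabla L_t(Y_t)|^2=J(t)\sin t\cos t.
$$
Since $L_0=R+\log C$, the second equality follows.

The conditional variance of $\bar A$ is $O(ds^4)$ by Proposition 3.5. Its conditional mean is $L(y)-E[R(X)\mid y]$, which by (A.3) has gradient $\cos\delta\operatorname{Cov}(R(X),\nabla R(X)\mid y)$. The squared norm of this gradient is at most
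$$
\beta^2s^2\operatorname{Var}(R(X)\mid y)\le\beta^2s^4E[|\nabla R(X)|^2\mid y].
$$
Now apply (A.1) and the Poincaré inequality for $p_\delta$. $\square$

PROOF FOR PROPOSITION 3.3. Put $\varrho=(\varepsilon/d)^7$ and $\mathcal U=\{-\log p_\delta:p\in\mathcal S\}$. We construct a total variation cover of the corresponding densities by approximating Langevin chains one step at a time. Note that $s^2\ge1/d$.

*Step 1: derivatives.* We claim that, for $U\in\mathcal U$ and $j\ge1$,
$$
|\nabla^{j+1}U|\le j!\sqrt d\,s^{-j-1}. \tag{A.5}
$$
The law of $X$ given $Y=y$ has Poincaré constant at most $s^2$. Let $\Psi$ be its cumulant generating function, and consider the Appell polynomials
$$
H_j(x)=\nabla_\xi^j\exp\{\xi\cdot x-\Psi(\xi)\}\big|_{\xi=0}.
$$
They have mean zero for $j\ge1$. For a symmetric tensor $B$ we have $\partial_i\langle B,H_j\rangle=j\langle B(e_i,\cdot),H_{j-1}\rangle$. Induction with the Poincaré inequality gives $E\langle B,H_j\rangle^2\le(j!)^2s^{2j}|B|^2$.

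Since $\nabla^j\partial_i\Psi(0)=\operatorname{Cov}(X_i,H_j(X))$, we obtain $|\nabla^{j+1}\Psi(0)|\le j!\sqrt d\,s^{j+1}$. For $j\ge2$,
$$
\nabla^{j+1}U(y)=-(s^{-2}\cos\delta)^{j+1}\nabla^{j+1}\Psi(0),
$$
which proves (A.5). For $j=1$, use $0\preceq\nabla^2U\preceq s^{-2}I$.

*Step 2: chains.* For $U_0,\dots,U_{n-1}\in\mathcal U$, let
$$
x_{i+1}=x_i-h\nabla U_i(x_i)+\sqrt{2h}\,Z_i, \tag{A.6}
$$
where $x_0,Z_0,Z_1,\dots$ are independent standard normal vectors. If every $U_i$ equals $U$ and $h\le1/(4\beta^2)$, Theorem 1 of Vempala and Wibisono (2019) gives
$$
\mathrm{KL}(\mathrm{law}(x_n)\|e^{-U})\le e^{-hn}\mathrm{KL}(\phi\|e^{-U})+8\beta^2hd.
$$
The initial divergence is $O(d)$ by the logarithmic Sobolev inequality. We may thus fix $h$ and $n\le(d/\varepsilon)^K$ so that the right side is at most $\varrho^6$.

For any choice of the $U_i$, each map $x\mapsto x-h\nabla U_i(x)$ is $(1-h)$-Lipschitz. Hence $x_i=\Phi(G)$, where $G$ is standard normal in dimension $D=(n+1)d$, the map $\Phi$ is $\sqrt3$-Lipschitz, and $|\Phi(0)|\lesssim\sqrt d$.

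*Step 3: covering the next drift.* Fix $U_0,\dots,U_{i-1}$, and hence $\Phi$. For a tensor-valued function $F$, let $\Pi F$ list the coefficients of $F\circ\Phi$ on the orthonormal Hermite polynomials of degree less than $k$. The Hermite expansion gives
$$
E|F(x_i)|^2\le|\Pi F|^2+(3/k)E|\nabla F(x_i)|^2 .
$$
Iterating $r$ times,
$$
E|F(x_i)|^2\le\sum_{j<r}(3/k)^j|\Pi\nabla^jF|^2+(3/k)^rE|\nabla^rF(x_i)|^2. \tag{A.7}
$$
Take $F=\nabla U-\nabla U'$ with $U,U'\in\mathcal U$, and $k=\lceil12r^2/s^2\rceil$. By (A.5) the last term is at most $4^{1-r}d^2$. This is at most $\varrho^6/(2n)$ for some $r\lesssim\Lambda$.

The vectors $((3/k)^{j/2}\Pi\nabla^{j+1}U)_{j<r}$ lie in a ball of radius $(d/\varepsilon)^K$, in a space of dimension at most
$$
rd^r(D+1)^k\le\exp(K\Lambda^3/s^2).
$$
A volumetric covering and (A.7) yield a subset of $\mathcal U$ with log-cardinality at most $\exp(K\Lambda^3/s^2)$ and the following property. For each $U\in\mathcal U$, it contains some $U_i$ with $E|\nabla U_i(x_i)-\nabla U(x_i)|^2\le\varrho^6/n$.

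*Step 4: covering the densities.* Apply Step 3 recursively, fixing one such subset for each sequence of earlier choices. This gives a finite tree of chains. For every $U\in\mathcal U$, the tree contains a chain whose path law has divergence at most
$$
\frac h4\sum_{i<n}E|\nabla U_i(x_i)-\nabla U(x_i)|^2\le\varrho^6
$$
from that of the chain driven by $U$. By Step 2 and Pinsker's inequality, the terminal laws form a $2\varrho^3$-cover of $\{e^{-U}:U\in\mathcal U\}$. Doubling the radius, we may take the covering densities in this class. Their number $\mathcal M$ satisfies $\log\mathcal M\le\exp(K\Lambda^3/s^2)$.

Each posterior draw yields a draw from $p_\delta$. With probability $0.99$, the minimum distance estimator among $\mathcal M$ densities has $L^1$ error at most three times the best error in the list, plus $K\sqrt{(1+\log\mathcal M)/m}$ (Devroye and Lugosi (2001), Chapter 6). For large $K_1$ we thus obtain $\hat p=e^{-\hat U}$, with $\hat U\in\mathcal U$ and $\int|\hat p-p_\delta|\lesssim\varrho^3$.

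*Step 5: pointwise errors.* Set $\hat L=\log(\phi/\hat p)$, $\hat a=\nabla\hat L/\cos\delta$ and $\Delta=\hat L-L$. Markov's inequality, applied to $|\hat p/p_\delta-1|$, gives $\Pr\{|\Delta(Y)|>\varrho^2\}\lesssim\varrho$.

The laws of $Y$ and $Y+\varrho e_i$ have divergence at most $\beta\varrho^2/2$, and hence distance $O(\varrho)$. So, outside an event of probability $O(d\varrho)$, we have $|\Delta|\le\varrho^2$ at $Y$ and at every $Y+\varrho e_i$. Since $\|\nabla^2\Delta\|\le\beta$, Taylor's formula then gives $|\nabla\Delta(Y)|\lesssim\sqrt d\,\varrho$. These bounds imply the assertion. $\square$

PROOF FOR PROPOSITION 3.4. *Step 1: approximate conditional draws.* For $f$ in (A.2), consider the diffusion $z=(w,u)$ given by
$$
dz=b(z)\,d\tau+(0,2\beta^{-1/2}dB_\tau),\qquad b(w,u)=(u-w,\ w-u-\beta^{-1}\nabla f(w)).
$$
This is kinetic Langevin diffusion with velocity $u-w$. In stationarity, $w\sim\pi_{t,y}$ and $u-w\sim N(0,I/\beta)$, so $\|b(z)\|_2\lesssim\sqrt d$.

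The drift is $3$-Lipschitz, and (A.2) gives
$$
\langle b(z)-b(z'),z-z'\rangle\le-|z-z'|^2/(2\beta).
$$
Hence $z\mapsto z+hb(z)$ is $(1-h/(4\beta))$-Lipschitz for $h\le1/(18\beta)$.

At level $l\ge0$, run the Euler scheme from $z=0$ with step $h=2^{-l}/(18\beta)$. Use $\lceil K(l+1)/h\rceil$ steps, ending at time zero. Drive all levels and the stationary solution by the same Brownian motion. Denote their terminal first components by $w_l$ and $w_\infty$. With $y=Y_t$, put
$$
G_l(t)=\nabla R(y\cos t+w_l\sin t),\qquad 0\le l\le\infty .
$$
For $t,t'\le\delta$ and finite $l$ we claim:

1. $G_l$ is $O(1)$-Lipschitz in $y$ and in the standardized Brownian increments.
2. $\|G_l-G_\infty\|_2\lesssim\delta\sqrt d\,2^{-l}$.
3. $\|G_l(t)-G_l(t')\|_2\lesssim\sqrt d\,|t-t'|$, when the same $X,Z,B$ are used.

The first claim follows by summing the geometric contraction factors.

For the second, consider the local error $\int_0^h\{b(z_\tau)-b(z_0)\}d\tau$ of the stationary solution. The drift is Lipschitz, and linear in the component that receives the noise. The local error is therefore the sum of a centred term independent of the past, of size $O(h^{3/2}\sqrt d)$, and a remainder of size $O(h^2\sqrt d)$. The root mean square error after $j$ steps thus satisfies
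$$
e_{j+1}^2\le(1-ch)e_j^2+Kdh^3,\qquad e_0^2\lesssim d.
$$
This proves claim 2. It also shows that all iterates have root mean square $O(\sqrt d)$.

At fixed $z$, changing $t$ to $t'$ changes the drift by at most $K|t-t'|(\sqrt d+|X|+|Z|+|z|)$. Contraction now proves claim 3. By claim 2, it extends to $l=\infty$.

*Step 2: a statistic with quadratic bias.* Let $G_l'$ be built from the same $Y_t$ and an independent Brownian motion. Put
$$
g=\nabla R(X),\qquad F_l=|g|^2-\langle G_l-g,G_l'-g\rangle,\qquad F_{-1}=0.
$$
Conditional independence gives $EF_l=J(t)-B_l(t)$, where
$$
B_l(t)=\|E[G_l-G_\infty\mid X,Z]\|_2^2\lesssim d\delta^24^{-l}.
$$
By claims 2 and 3, the total variation of the function $B_l$ on $[0,\delta]$ is $O(d\delta^22^{-l})$. The function $J$ is nonincreasing by conditional Jensen's inequality, and $J(0)-J(\delta)\lesssim d\delta^2$ by (A.4). Thus $t\mapsto E(F_l-F_{l-1})$ has total variation $O(d\delta^22^{-l})$ for every $l\ge0$.

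Next we show that
$$
\operatorname{Var}(F_l-F_{l-1})\lesssim d\,4^{-l}. \tag{A.8}
$$
For $l=0$, apply the Poincaré inequality in $X$, $Z$ and the increments. For $l\ge1$,
$$
F_{l-1}-F_l=\langle G_l-G_{l-1},G_l'-g\rangle+\langle G_l'-G_{l-1}',G_{l-1}-g\rangle .
$$
Each term has the form $\langle D_1,D_2\rangle$, where the factors are independent given $Y_t$ and have conditional covariances $O(1)$ in operator norm. Their conditional means $\bar D_1,\bar D_2$ are $O(1)$-Lipschitz in $Y_t$, and claim 2 gives $\|D_1\|_2+\|\bar D_2\|_2\lesssim\sqrt d\,2^{-l}$.

The conditional variance of $\langle D_1,D_2\rangle$ is at most $K\{E[|D_1|^2\mid Y_t]+|\bar D_2|^2\}$. The Poincaré inequality for $p_t$ bounds $\operatorname{Var}\langle\bar D_1,\bar D_2\rangle$ by $K\,E(|\bar D_1|^2+|\bar D_2|^2)$. This proves (A.8).

*Step 3: integration.* For $0\le l\le\lceil\log_2N\rceil$, divide $[0,\delta]$ into $N_l=\lceil N2^{-l}\rceil$ equal intervals. At the midpoint of each interval generate an independent copy of $F_l-F_{l-1}$. Weight it by the integral of $\sin t\cos t$ over the interval, which is at most $\delta^2/N_l$. Let $\hat I$ be the sum over all levels and intervals.

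By (A.8), $\operatorname{Var}\hat I\lesssim\sum_ld\delta^44^{-l}/N_l\lesssim d\delta^4/N$. The variation bounds give a quadrature error $O(d\delta^4/N)$ at each level. The exact integrals telescope to $I_\delta+O(d\delta^4/N^2)$. Finally, the construction uses $\sum_lN_l\lesssim N$ draws and $O(\sum_lN_l(l+1)2^l)=O(N\log^2N)$ evaluations. $\square$

PROOF FOR THE UPPER BOUNDS IN THEOREMS 3.1–3.3. Condition on the events of Propositions 3.1 and 3.3, the latter only when it is used. Substituting $\hat L,\hat a$ changes any one of $\bar A,A^+,A^-$ by at most $(\varepsilon/d)^2$ times a variable of mean $O(\sqrt d)$, except on an event of probability $(\varepsilon/d)^4$. This includes the movement of the evaluation point in $A^-$, by (A.1) and the Lipschitz continuity of $\nabla R$.

Each estimator uses $O(\Lambda d/\varepsilon^2)$ fresh draws, which is fewer than $m/3$. By a union bound and Markov's inequality, substitution changes its output by at most $\varepsilon/2$ with probability $0.99$. It therefore suffices to obtain mean squared error at most $\varepsilon^2/100$ with the exact $L,a$.

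For Theorem 3.1, this follows from Propositions 3.2 and 3.4 and the choice of $N$. When $\delta=\pi/2$, use $\operatorname{Var}R(X)\lesssim d$. In both cases $\delta^2\lesssim\Lambda^3/\log m$ and $\log N\lesssim\Lambda$, which gives the stated cost.

Under the hypothesis of Theorem 3.2(a), $ds^6$ is a sufficiently small multiple of $\varepsilon$. Under that of Theorem 3.3(a), $ds^4$ is a sufficiently small multiple of $\varepsilon^2$. Proposition 3.5 gives the required error in both cases. $\square$

### A.2 Lower bounds

Let $n$ be the least even integer with $n\ge40\log m$. By (iii), $n\le d\le m$. Define the unit vectors
$$
\psi(x)=\bigotimes_{i=1}^d\big(\cos(x_i/\sqrt d),\sin(x_i/\sqrt d)\big),
$$
whose inner products are $\rho(x,x')=\prod_i\cos\{(x_i-x_i')/\sqrt d\}$. For a symmetric tensor $\xi$ of order $j$ over $\mathbb R^{2^d}$, write $\xi(x)=\langle\xi,\psi(x)^{\otimes j}\rangle$. The symmetrized tensor product satisfies $(\xi\odot\zeta)(x)=\xi(x)\zeta(x)$ and $|\xi\odot\zeta|\le|\xi||\zeta|$.

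For a small constant $c_1$, take
$$
v=\frac{c_1d}{n^2\log d},\qquad0\le\eta v\le\frac{c_1}{n\log d},\qquad v_1=\frac v{1-2\eta v},\qquad v_2=v+\eta v^2. \tag{A.9}
$$
Let $\xi\sim N(0,v_1I)$ and $\xi'\sim N(0,v_2I)$ be independent, on the spaces of symmetric tensors of orders $n$ and $2n$. Our random unnormalized posterior is $q=e^{-R}\phi$, where
$$
R(x)=\mu+\xi(x)+\eta\,\xi(x)^2+\xi'(x).
$$
Let $P_{\mu,\eta}$ be the joint law of $(\xi,\xi')$ and the draws $\mathbf X=(X_1,\dots,X_m)$. Define the planted law $Q_\eta$ by first drawing the $X_i$ independently from $\phi$, and then tilting the prior of $(\xi,\xi')$ by $\exp\{-\sum_iR(X_i)\}$. The constant $\mu$ affects the evaluations and $C$, but neither of these laws.

Call $\mathbf X$ *separated* if $|\rho(X_i,X_j)|\le1/2$ for all $i\ne j$.

**LEMMA A.1.** *With probability at least $0.99$, $q$ satisfies (i) and*
$$
|\log C+\mu-\log z_\eta|\le\varepsilon/4,\qquad\text{where }\ \log z_\eta=v+\tfrac12\eta v^2+\tfrac12\log(1-2\eta v).
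$$
*Moreover, $\mathrm{TV}(P_{\mu,\eta},Q_\eta)\lesssim1/m$, and $\mathbf X$ is separated with $Q_\eta$-probability $1-O(1/m)$.*

PROOF. We may take $\mu=0$. The kernel $\rho^n$ is the characteristic function of a sum of $n$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$. Hence, for $j\le2$, every $j$th unit directional derivative of $\xi(x)$ or $\xi'(x)$ has variance $O(v(n/d)^j)$.

These derivatives have period $2\pi\sqrt d$ in each coordinate and frequencies of norm at most $2n$. By Bernstein's inequality, their suprema are at most twice their maxima on a grid of $d^{O(d)}$ points. A $1/4$-net of directions and a Gaussian union bound give, with probability $0.999$,
$$
\sup_x\big(\|\nabla^j\xi(x)\|+\|\nabla^j\xi'(x)\|\big)\lesssim\sqrt{vd\log d}\,(n/d)^{j/2},\qquad j=0,1,2.
$$
Thus $\sup\|\nabla^2R\|\lesssim n\sqrt{v\log d/d}+\eta vn\log d\lesssim\sqrt{c_1}$. For small $c_1$ this is at most $(\kappa-1)/(\kappa+1)$, which gives (i).

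For independent $X,X'\sim\phi$, the variables $d\sin^2\{(X_i-X_i')/\sqrt d\}$, indexed here by coordinates, are independent and nonnegative. They have mean at least $7/4$ and second moment at most $12$. Their average therefore exceeds $3/2$ except with probability $e^{-cd}$. Since $|\cos u|\le\exp(-\frac12\sin^2u)$,
$$
\Pr\{|\rho(X,X')|>1/2\}\le e^{-cd}. \tag{A.10}
$$
This proves the assertion about separation.

Let $\Gamma$ and $\Gamma'$ have entries $\rho(X_i,X_j)^n$ and $\rho(X_i,X_j)^{2n}$. Gaussian integration gives
$$
\mathcal N(\mathbf X):=E_{\xi,\xi'}e^{-\sum_iR(X_i)}
=\frac{\exp\{\frac{v_1}2\mathbf 1^t\Gamma(I+2\eta v_1\Gamma)^{-1}\mathbf 1+\frac{v_2}2\mathbf 1^t\Gamma'\mathbf 1\}}{\det(I+2\eta v_1\Gamma)^{1/2}}.
$$
For one point this equals $z_\eta$, so $EC=z_\eta$. For separated points, both matrices are within $m2^{-n}$ of $I$ in operator norm. Hence $\mathcal N(\mathbf X)=z_\eta^m(1+O(m^{-20}))$. The analogous estimate holds for a separated pair.

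For an arbitrary pair, the Cauchy–Schwarz inequality gives $\mathcal N(x,x')\lesssim z_\eta^2e^{Kv}$. By (A.10), $v\le d/n^2$ and (iii), nonseparated pairs contribute $O(z_\eta^2m^{-20})$ to $EC^2$. Thus $\operatorname{Var}(C/z_\eta)\lesssim m^{-20}$, and $|C/z_\eta-1|\le m^{-2}$ except with probability $O(m^{-16})$.

The same bound on nonseparated pairs shows that
$$
P_{0,\eta}\{C\ge z_\eta/2,\ \mathbf X\text{ is not separated}\}\lesssim m^{-18}.
$$
Outside these exceptional events, $dP_{0,\eta}/dQ_\eta=\mathcal N(\mathbf X)/C^m=1+O(1/m)$. This proves the total variation bound. $\square$

The lemma gives the following testing principle. Suppose that two choices of $(\mu,\eta)$ have values of $\log z_\eta-\mu$ at least $3\varepsilon$ apart. An accurate estimator distinguishes them with each error probability at most $1/3+0.01$. Therefore **no accurate estimator exists if, for every separated $\mathbf X$, the two planted laws of its observations are within $0.2$ in total variation.** Below we fix a separated $\mathbf X$ and the estimator's random seed.

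PROOF FOR THE LOWER BOUND IN THEOREM 3.1. Take $\eta=0$, and compare $\mu=0$ with $\mu=3\varepsilon$. Reveal $\xi'$ to the estimator. Under the planted law, $\xi$ has known mean and covariance $vI$. The evaluations reveal $\mu+\xi(x_j)$ and $\nabla\xi(x_j)$ at adaptive points $x_1,\dots,x_T$.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $\psi(x_j)^{\otimes n/2}$. Regard it as a tensor of order $n$, and let $h$ be its symmetrization. Then
$$
|h|^2\le T,\qquad h(x)=|\Pi\,\psi(x)^{\otimes n/2}|^2\le1 .
$$
Since $h(x_j)=1$, we also have $\nabla h(x_j)=0$. Every observation is therefore a linear measurement of $\xi+\mu h$.

Orthonormalize the measurement vectors in their order of use, obtaining $e_1,e_2,\dots$. Linearly dependent measurements are determined by earlier ones in the same way under both hypotheses. Given the past, the $i$th remaining measurement is normal with variance $v$, and its mean is shifted by $\mu\langle h,e_i\rangle$. This shift is determined by the measurements requested so far. The chain rule bounds the divergence between the two laws by
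$$
\frac{9\varepsilon^2}{2v}E\sum_i\langle h,e_i\rangle^2\le\frac{9\varepsilon^2T}{2v}.
$$
Pinsker's inequality and the testing principle give $T\ge cv/\varepsilon^2$. This also proves the converse in Theorem 3.3(a). $\square$

For values alone we need to hide a small change of covariance.

**LEMMA A.2.** *Suppose that $k\ge1$ adaptive linear measurements are made on a Gaussian vector. If $\|B\|\le b$ and $b\sqrt k$ is sufficiently small, the laws of the observations under $N(0,I)$ and $N(0,I+B)$ are within $0.01$ in total variation.*

PROOF. Orthonormalize the measurements, adding dummy coordinates and measurements if necessary. The observations form a vector $z\in\mathbb R^k$, which is standard normal under $N(0,I)$. Let $O(z)$ be the matrix of measurement directions.

Under $N(0,I+tB)$, multiplication of the successive conditional densities gives the density $\phi(z;0,I+tO(z)^tBO(z))$. For $|t|b\le1/2$, the log-likelihood ratio is therefore
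$$
\ell_t=tS(z)+O\{t^2b^2(k+|z|^2)\},
$$
where $S$ does not depend on $t$.

Since $Ee^{\ell_t}=1$ under $N(0,I)$, we have $\Pr(\ell_t>10)\le e^{-10}$. Apply this with $t=\pm(2b\sqrt k)^{-1}$, and use $\Pr(|z|^2>1000k)\le0.001$. Outside an event of probability $0.002$ we obtain $|S|\lesssim b\sqrt k$, and hence $|\ell_1|\lesssim b\sqrt k$. The assertion follows. $\square$

PROOF FOR THEOREM 3.2(b). We must show that $T\ge cv^{3/2}/\varepsilon$. For $v<8$ this follows from Theorem 3.1. Suppose that $v\ge8$ and $1\le T\le cv^{3/2}/\varepsilon$.

Take $\mu=0$, and compare $\eta=0$ with $\eta=12\varepsilon/v^2$. The hypothesis on $m$ ensures (A.9), and
$$
\log z_\eta-\log z_0\ge\tfrac12\eta v^2-2\eta v\ge3\varepsilon .
$$
Put $u_i=\psi(X_i)^{\otimes n}$, $M=\sum_iu_i$ and $M'=\sum_iu_i\odot u_i$.

*Step 1: two tensor bounds.* For every symmetric $\zeta$ of order $n$, we claim that
$$
|M\odot\zeta|\le2|\zeta|,\qquad|M\odot M-M'|\le m^{-3}. \tag{A.11}
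$$
Let $\otimes_j$ denote contraction over $j$ indices. For symmetric tensors $\omega,\zeta$ of order $n$, group the permutations in the symmetrization by the number of indices exchanged. This gives
$$
|\omega\odot\zeta|^2=\sum_{j=0}^nw_j|\omega\otimes_j\zeta|^2,\qquad w_j=\binom nj^2\Big/\binom{2n}n.
$$
These weights are hypergeometric. Expectations of convex functions of a sample sum are no larger without replacement than with replacement (Hoeffding (1963), Theorem 4). Hence $\sum_jw_j2^{-j}\le(3/4)^n$.

The matrix $U_j$ with columns $\psi(X_i)^{\otimes j}$ satisfies $\|U_j\|^2\le1+m2^{-j}$, by separation. Flattening $M$ gives the matrix $U_{n-j}U_j^t$. Therefore
$$
|M\odot\zeta|^2\le|\zeta|^2\sum_jw_j(1+m2^{-j})(1+m2^{j-n})\le4|\zeta|^2 .
$$
Similarly, $|u_i\odot u_l|^2\le\sum_jw_j4^{-j}\le(3/4)^n$ for $i\ne l$. Summing the norms over these pairs completes the proof of (A.11).

*Step 2: the planted fields.* Put $\zeta=\xi+vM$ and $\zeta'=\xi'+v_2M'$. Under $Q_\eta$, given $\mathbf X$, these are independent, and $\zeta'\sim N(0,v_2I)$. Completing the square shows that $\xi$ is normal with
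$$
E\xi=-vU_n\{I+2\eta v(\Gamma-I)\}^{-1}\mathbf 1,\qquad
\operatorname{Cov}\xi=v\{I+2\eta v(U_nU_n^t-I)\}^{-1}.
$$
Thus $|E\zeta|/\sqrt v\lesssim m^{-20}$, and the covariance of $(\zeta,\zeta')/\sqrt v$ is within $O(\eta v)$ of $I$.

Because $v_2=v+\eta v^2$, we have
$$
R(x)=-vM(x)-vM'(x)+\zeta(x)+\{\zeta'(x)+F_\zeta(x)\}, \tag{A.12}
$$
where
$$
F_\zeta=\eta v^2(M\odot M-M')-2\eta v\,M\odot\zeta+\eta\,\zeta\odot\zeta .
$$
The first two terms of (A.12) are the same under both hypotheses. We strengthen each evaluation so that it reveals $\zeta(x)$ and then $\zeta'(x)+F_\zeta(x)$.

The value $F_\zeta(x)$ is determined by $x$, $\mathbf X$ and $\zeta(x)$. Hence all observations are functions of $2T$ adaptive linear measurements of $(\zeta,\zeta')$. Also $\eta v\sqrt T$ is small. By Lemma A.2, replacing the law of $(\zeta,\zeta')$ by $N(0,vI)$ changes the law of the observations by at most $0.02$.

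*Step 3: the remaining shift.* The two experiments now differ only by the presence of $F_\zeta$. Let $\Pi$ and $\Pi'$ project onto the spans of $\psi(x_j)^{\otimes n}$ and $\psi(x_j)^{\otimes2n}$, $j\le T$, respectively.

Orthonormalize the second family as in the proof for Theorem 3.1. Each resulting mean shift is a linear combination of values $F_\zeta(x_j)$ that are already determined. By the chain rule, the divergence of the unshifted experiment from the shifted one is $E_0|\Pi'F_\zeta|^2/(2v)$, where $E_0$ refers to the unshifted experiment.

The tensors $\zeta$ and $\Pi\zeta$ take the same values at the evaluation points, so $\Pi'F_\zeta=\Pi'F_{\Pi\zeta}$. By (A.11),
$$
|\Pi'F_\zeta|\le\eta v^2m^{-3}+4\eta v|\Pi\zeta|+\eta|\Pi\zeta|^2 .
$$
Under $E_0$, the variable $|\Pi\zeta|^2/v$ is a sum of at most $T$ squared standard normal innovations. It is therefore stochastically dominated by $\chi_T^2$. The divergence is at most
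$$
K\{\eta^2v^3m^{-6}+\eta^2v^2T+\eta^2vT^2\}\lesssim m^{-6}+\frac{\varepsilon^2T}{v^2}+\frac{\varepsilon^2T^2}{v^3}.
$$
For $T\le cv^{3/2}/\varepsilon$ with $c$ small, this is below $0.01$. Pinsker's inequality and the testing principle complete the proof. $\square$

PROOF FOR THEOREM 3.3(b). Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Compare
$$
V_0(x)=|x|^2/2,\qquad V_1(x)=V_0(x)+3\varepsilon\chi(|x|^2/r^2).
$$
For $r^2=K\varepsilon$ with $K$ large, both satisfy (i). They have the same mode and agree near it.

Suppose that $1\le m<(cd/\varepsilon)^{d/2}$ with $c$ small. Then $r^2\le d$, and the ball of radius $r$ has standard normal probability $b\le(er^2/d)^{d/2}$. Thus $mb$ can be made arbitrarily small by the choice of $c$.

Outside the ball, $e^{-V_1}=e^{-3\varepsilon}e^{-V_0}$. Hence the log normalizing constants differ by $3\varepsilon-O(\varepsilon b)>2\varepsilon$, while the laws of the $m$ draws are within $O(mb)$ in total variation. No estimator of the stated kind is accurate for both posteriors. $\square$
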